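# Minimax Rates for Gaussian Graphical Model Estimation with Arbitrary Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a $d\times d$ precision matrix from $n$ Gaussian observations after an adversary has inspected the data and overwritten $n_2$ values of each variable. The matrix has eigenvalues bounded away from zero and infinity, at most $s$ nonzero entries per row, and matrix $\ell_1$ norm at most $M$. Let $\bar M=\min(M,\sqrt s)$. For $n\gtrsim s^2(\bar M^4+\log d)$, we construct an estimator whose spectral norm error is of order
$$s\sqrt{\log d/n}+\bar M\sqrt s\,n_2/n .$$
It recovers the graph when the nonzero entries exceed a constant multiple of $\sqrt{\log d/n}+\bar Mn_2/n$. Both bounds are optimal up to constants if, in addition, $d\ge s^3$, $n\ge s^2\log^2d$, $n_2\le n/(\bar M\sqrt s)$, and the class parameters exceed small numerical constants. In that regime the cost of corruption is exactly of order $\sqrt s\,n_2/n$ for bounded $M$, and $s\,n_2/n$ for unrestricted $M$. The estimator does not run in polynomial time.

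## 1 Introduction

A Gaussian graphical model describes the conditional independence relations of a vector with law $N_d(0,\Sigma^*)$. Its edges are the nonzero off-diagonal entries of the precision matrix $\Theta^*=\Sigma^{*-1}$. When the graph is sparse, methods such as CLIME (Cai et al., 2011) estimate $\Theta^*$ from far fewer than $d$ clean observations.

Wang & Gu (2017) studied this problem when up to $n_2$ values of each variable are arbitrarily corrupted. Different variables may be corrupted in different observations, so possibly no observation is intact. For $n_2\lesssim\sqrt n$ and bounded eigenvalues, their Robust CLIME satisfies
$$\|\widehat\Theta-\Theta^*\|_2\lesssim M^2s\sqrt{\frac{\log d}{n}}+M^2s\,\frac{n_2\log d}{n}.\tag{1.1}$$
It recovers the graph when the nonzero entries exceed a constant multiple of $M^2(\sqrt{\log d/n}+n_2\log d/n)$.

In this paper, we determine the correct dependence on $n,d,s,M$ and $n_2$, with no logarithmic gap. When $n\gtrsim s^2(\bar M^4+\log d)$, we remove $M^2$ from the first term of (1.1) and replace $M^2s\log d$ by $\bar M\sqrt s$ in the second. This sample size condition holds whenever the right side of (1.1) is below a small constant. We prove matching lower bounds, for both estimation and model selection, when $d\ge s^3$, $n\ge s^2\log^2d$ and the remaining mild conditions of Theorem 4.6 hold. In particular, the factor $\bar M$ is necessary in spectral norm, which we show by a construction over a finite field.

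Section 2 reviews earlier work, Section 3 defines the model and the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notation.** For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\infty,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. The sum and the maximum of the Euclidean norms of its rows are $\|A\|_{2,1}$ and $\|A\|_{2,\infty}$. The principal submatrix on $T$ is $A_{TT}$, padded with zeros when convenient. We use $\circ$ for the entrywise product, $J_m$ for the $m\times m$ all-ones matrix, and $\gamma(S)$ for $N(0,S)$. Throughout, $d\ge2$, $1\le s\le d$, $M\ge1$, and
$$\epsilon=n_2/n,\qquad\lambda=\sqrt{\log d/n},\qquad\bar M=\min(M,\sqrt s).$$
Positive constants $c,C,C_0,\dots$ depend only on the parameter $\kappa$ of Assumption 4.1.

## 2 Related Work

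For clean data, Cai et al. (2016) found minimax rates for sparse precision matrices using the lower bound method of Cai & Zhou (2012). Their rate $Ms\lambda$ contains $M$ because their class bounds only the condition number. With bounded eigenvalues the rate is $s\lambda$; see also Ren et al. (2015). Wang et al. (2010) gave lower bounds for model selection. We include short proofs of the clean-data lower bounds so that they apply to our class, and claim no novelty for them.

Cellwise contamination was formalized by Alqallaf et al. (2009) and is surveyed by Hubert et al. (2026). Öllerer & Croux (2015) and Tarr et al. (2016) combined robust pairwise covariances with sparse precision estimators. Besides Wang & Gu (2017), the closest result is that of Loh & Tan (2018). Under random cellwise contamination, they obtain entrywise error of order $M^2(\lambda+\epsilon)$, which gives $M^2s(\lambda+\epsilon)$ in spectral norm after thresholding. Lounici & Pacreau (2023) treat covariance estimation with independent contaminating noise. Corruption of whole observations, studied by Chen et al. (2018) and Liu et al. (2019), is a more restrictive model. Liu et al. (2021) described coordinate-level adversaries for mean estimation through couplings, a viewpoint we also take.

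Our proofs borrow several ideas. The distance in Appendix C is a variant of that of Marton (1996). We adapt Talagrand's (1996) transport argument to a non-quadratic cost, in the spirit of Cordero-Erausquin et al. (2004). Conditioning on auxiliary observations is the pinning idea of Montanari (2008) and Raghavendra & Tan (2012). Lemma A.2 is a row and column decomposition of the kind used by Davidson & Donsig (2007).

## 3 Problem Setup and Estimation Method

### 3.1 Problem Setup

Let $X\in\mathbb R^{n\times d}$ have independent rows with law $\gamma(\Sigma^*)$. Under the *arbitrary corruption model*, we observe a matrix $Z$ that differs from $X$ in at most $n_2$ entries of each column. The adversary may know $X$, $\Theta^*$ and the estimator.

Let $\mathcal U=\mathcal U(s,M,\kappa)$ be the set of symmetric matrices $\Theta$ with eigenvalues in $[1/\kappa,\kappa]$, at most $s$ nonzero entries per row, and $\|\Theta\|_1\le M$. By Cauchy–Schwarz, every such matrix satisfies $\|\Theta\|_1\le\kappa\bar M$. We treat $s,M,\kappa$ and $n_2$ as known.

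### 3.2 Estimation Method

We discretize the problem and solve the resulting game against the adversary.

By compactness, there is a finite $\mathcal N\subset\mathcal U$ with the following property. Each $\Theta\in\mathcal U$ has some $\Theta^\circ\in\mathcal N$ such that $\|\Theta-\Theta^\circ\|_2\le\lambda$ and the two laws of $X$ are within $1/d$ in total variation. With $b_0=d\sqrt{\kappa n}$, quantize each entry by
$$[x]=\lfloor n\max(-b_0,\min(b_0,x))\rfloor.$$
For quantized arrays, write $x\sim z$ if they differ in at most $n_2$ entries of each column.

Fix tolerances $t_2,t_\infty$. Call $\Theta,\Theta'$ *far* if $\|\Theta-\Theta'\|_2>t_2$ or $\|\Theta-\Theta'\|_{\infty,\infty}>t_\infty$. A rule $p$ assigns a distribution $p(\cdot\mid z)$ on $\mathcal N$ to each quantized array $z$. Let $L_p(\Theta,z)$ be the mass it gives to matrices far from $\Theta$. We solve the finite linear program
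$$\widehat p\in\operatorname*{argmin}_p\ \max_{\Theta\in\mathcal N}\ \mathbb E_\Theta\max_{z\sim[X]}L_p(\Theta,z),\tag{3.1}$$
and output
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal N}L_{\widehat p}(\Theta,[Z]).\tag{3.2}$$
The program is exponentially large. It serves to establish which accuracy is statistically attainable.

## 4 Main Results

We use the same eigenvalue condition and matrix class as Wang & Gu (2017).

**Assumption 4.1.** For a constant $\kappa\ge1$, the precision matrix $\Theta^*$ belongs to $\mathcal U(s,M,\kappa)$.

Our first theorem bounds the estimation error and gives a model selection guarantee.

**Theorem 4.2.** Consider the arbitrary corruption model under Assumption 4.1, and suppose that
$$n\ge C_0s^2(\bar M^4+\log d).\tag{4.1}$$
Choose $t_2=C_1(s\lambda+\bar M\sqrt s\,\epsilon)$ and $t_\infty=C_1(\lambda+\bar M\epsilon)$. With probability at least $1-C_2/d$, the estimator (3.2) satisfies
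$$\|\widehat\Theta-\Theta^*\|_2\le3C_1\Big(s\sqrt{\frac{\log d}n}+\bar M\sqrt s\,\frac{n_2}n\Big),\tag{4.2}$$
$$\|\widehat\Theta-\Theta^*\|_{\infty,\infty}\le3C_1\Big(\sqrt{\frac{\log d}n}+\bar M\frac{n_2}n\Big).\tag{4.3}$$
On this event, thresholding $\widehat\Theta$ at $3t_\infty$ recovers the graph and its signs, provided all nonzero off-diagonal entries of $\Theta^*$ exceed $6t_\infty$ in magnitude.

Without (4.1), the choice $t_2=\infty$, $t_\infty=C_1\bar M(\lambda+\epsilon)$ gives entrywise error at most $3t_\infty$ with the same probability.

**Remark 4.3.** If (4.1) fails, then $M^2s\lambda\ge c$, and the identity matrix already attains (1.1) up to a constant. Thus, up to constants depending on $\kappa$, our guarantees are at least as strong as both parts of Theorem 4.2 of Wang & Gu (2017) at every sample size. We also do not need $n_2\lesssim\sqrt n$.

Comparing the two terms of (4.2) shows how much corruption can be tolerated at no cost in rate.

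**Corollary 4.4.** Under Assumption 4.1 and (4.1), if $n_2\le\sqrt{ns\log d}/\bar M$, then $\|\widehat\Theta-\Theta^*\|_2\le Cs\sqrt{\log d/n}$ with probability at least $1-C_2/d$.

**Remark 4.5.** The corresponding tolerance in Wang & Gu (2017) is $\sqrt{n/\log d}$. Ours is larger by the factor $\sqrt s\log d/\bar M$.

Next, we show that these bounds are sharp.

**Theorem 4.6.** Suppose that $\kappa\ge2$, $M\ge2$, $s\ge16$, $d\ge s^3$, $n\ge s^2\log^2d$ and $\bar M\sqrt s\,\epsilon\le1$. The following hold with a numerical constant $c>0$.

(a) For every estimator $\widehat\Theta$, there are $\Theta^*\in\mathcal U$ and an adversary such that, with probability at least $1/7$,
$$\|\widehat\Theta-\Theta^*\|_2\ge c(s\lambda+\bar M\sqrt s\,\epsilon).$$

(b) Every estimator of the graph fails with probability at least $1/7$ for some adversary and some $\Theta^*\in\mathcal U$ whose nonzero off-diagonal entries all have magnitude at least $c(\lambda+\bar M\epsilon)$.

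**Remark 4.7.** When the conditions of both theorems hold, (4.2) is the minimax rate and (4.3) is the minimax signal strength for model selection. The parameter $M$ then has no effect on the sampling error, but multiplies the corruption error until it reaches $\sqrt s$. At $n_2\asymp n/(\bar M\sqrt s)$ the lower bound is a constant, so consistency in spectral norm is impossible at this or any larger budget.

## 5 Conclusions and Future Work

Under the conditions of Theorems 4.2 and 4.6, we have determined the minimax spectral norm error and the model selection threshold under arbitrary corruption. It remains open whether polynomial-time estimators can attain them, and whether $\bar M^4$ can be removed from (4.1). We have also not optimized the dependence on $\kappa$.

## A Proof of Theorem 4.2

### A.1 Reduction to two coupled samples

Let $v_*$ be the optimal value of (3.1). By Markov's inequality and the choice of $\mathcal N$, the net point $\Theta^\circ$ associated with $\Theta^*$ satisfies $L_{\widehat p}(\Theta^\circ,[Z])<1/2$ with probability at least $1-2v_*-1/d$. Then $L_{\widehat p}(\widehat\Theta,[Z])<1/2$ as well, so some matrix is far from neither $\Theta^\circ$ nor $\widehat\Theta$. The errors are therefore at most $2t_2+\lambda$ and $2t_\infty+\lambda$. It suffices to prove $v_*\le C/d$.

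Program (3.1) is a finite zero-sum game in which the opponent chooses $\Theta\in\mathcal N$ and a map $x\mapsto z(x)\sim x$. By von Neumann's minimax theorem, the opponent has a mixed strategy against which every rule has expected loss at least $v_*$. Generate $(\Theta_0,X,z)$ using this strategy. Given $z$, draw a conditionally independent copy $(\Theta_1,Y)$ of $(\Theta_0,X)$. Reporting $\Theta_1$ is a rule, so
$$v_*\le\mathbb P(\Theta_0\text{ and }\Theta_1\text{ are far}).$$

Put $\Sigma_i=\Theta_i^{-1}$ and
$$\Delta=\Sigma_1-\Sigma_0,\qquad D=\Theta_0-\Theta_1=\Theta_0\Delta\Theta_1,\qquad\epsilon_1=(2n_2+1)/n.$$
We use only two properties of this construction. First, the rows of $X$ are i.i.d. $\gamma(\Sigma_0)$ given $\Theta_0$, and the rows of $Y$ are i.i.d. $\gamma(\Sigma_1)$ given $\Theta_1$. Second, the event
$$\mathcal G=\Big\{\frac1n\sum_i\min(|X_{ij}-Y_{ij}|,1)\le\epsilon_1\text{ for all }j\Big\}$$
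has probability at least $1-2/d$. Indeed, by Chebyshev's inequality all entries of $X$ and $Y$ lie in $[-b_0,b_0]$ with this probability, and $[X]$ and $[Y]$ differ in at most $2n_2$ entries per column. The extra $1/n$ in $\epsilon_1$ is absorbed by the sampling terms of the theorem.

### A.2 The spectral norm

The following lemmas are proved in Appendix C.

**Lemma A.1.** Let $r>0$, and let $\mathcal E\subset\mathcal G\cap\{\|\Delta\|_2\le r\}$ be an event of probability $e^{-h}>0$. For every $T\subset\{1,\dots,d\}$,
$$\|\mathbb E[\Delta_{TT}\mid\mathcal E]\|_F\le C(\epsilon_1+rn^{-1/4})\sqrt{|T|}+C\sqrt{h/n}.$$

**Lemma A.2.** Let $a,b\ge0$, and let $H$ be symmetric with $\|H_{TT}\|_F\le a\sqrt{|T|}+b$ for all $T$. Then $H=A+A^\top+H'$, where $\|A\|_{2,\infty}\le2a$, $\|H'\|_F\le2b$, and $A$ vanishes wherever $H$ does.

Let $\delta=\max_{T\ne\emptyset}\|D_{TT}\|_F/\sqrt{|T|}$. Lemma A.2 with $b=0$ gives $D=A+A^\top$, where each column of $A$ has at most $2s$ nonzero entries. Hence
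$$\|Ax\|_2^2\le4\delta^2\sum_j\sum_{l:A_{jl}\ne0}x_l^2\le8s\delta^2\|x\|_2^2,$$
and consequently
$$\|D\|_2\le6\sqrt s\,\delta,\qquad\|\Delta\|_2\le6\kappa^2\sqrt s\,\delta.\tag{A.1}$$

For $k\ge1$, let $\mathcal V_k$ consist of the matrices $V=\Theta W\Theta'$ with $\Theta,\Theta'\in\mathcal U$. Here $W$ is symmetric, has $\|W\|_F=1$, has at most $2ks$ nonzero entries, and is supported in $T\times T$ for some $|T|=k$. Since $\|V\|_{2,1}\le\|\Theta\|_1\|W\Theta'\|_{2,1}$,
$$\|V\|_F\le\kappa^2,\qquad\max(\|V\|_{2,1},\|V^\top\|_{2,1})\le\kappa^2\bar M\sqrt k.\tag{A.2}$$

In Frobenius norm, $V$ is a $C$-Lipschitz function of $W$ and of the rows of $\Theta,\Theta'$ indexed by $T$. These contain at most $4ks$ nonzero entries, each bounded by $\kappa$. Enumerate their positions, and split their values into intervals of length $c/d^2$. This gives a net $\mathcal V_k'\subset\mathcal V_k$ of Frobenius radius $1/(12\kappa^2d)$ and size at most $\exp(Cks\log d)$.

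Let $\delta_\ell=2^\ell K(\sqrt s\,\lambda+\bar M\epsilon_1)$ for $\ell\ge0$, where $K$ is a large constant. Suppose that $\mathcal G$ holds and $\delta\in[\delta_\ell,2\delta_\ell)$. Let $T$ attain $\delta$, and let $k=|T|$. With $W=D_{TT}/\|D_{TT}\|_F$, we have $\langle\Theta_0W\Theta_1,\Delta\rangle=\delta\sqrt k$. By (A.1), $\|\Delta\|_F\le6\kappa^2d\delta$, so passing to the net changes this inner product by at most $\delta/2$. Thus, for some $V\in\mathcal V_k'$, the event
$$\mathcal E_{k,\ell,V}=\mathcal G\cap\big\{\langle V,\Delta\rangle\ge\delta_\ell\sqrt k/2,\ \ \|\Delta\|_2\le12\kappa^2\sqrt s\,\delta_\ell\big\}$$
occurs.

Fix one such event, with probability $e^{-h}>0$. Lemmas A.1 and A.2 and (A.2) give
$$\frac{\delta_\ell\sqrt k}2\le\big\langle V,\mathbb E[\Delta\mid\mathcal E_{k,\ell,V}]\big\rangle\le C\bar M\sqrt k\big(\epsilon_1+\sqrt s\,\delta_\ell n^{-1/4}\big)+C\sqrt{h/n}.$$
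For large $K$ and $C_0$, condition (4.1) makes the first term on the right at most $\delta_\ell\sqrt k/4$. Hence
$$h\ge cnk\delta_\ell^2\ge cK^24^\ell ks\log d.$$
For large $K$, a union bound over $k,\ell,V$ gives $\mathbb P(\mathcal G\cap\{\delta\ge\delta_0\})\le1/d$. By (A.1), $\|D\|_2\le t_2$ with probability at least $1-3/d$.

### A.3 The entrywise norm

We may assume $\bar M(\lambda+\epsilon_1)\le2$. Otherwise, in either case of the theorem, $t_\infty\ge\kappa$ for large $C_1$ and there is nothing to prove.

Apply Hoeffding's inequality to the averages of $\cos X_{ik}$ and $\cos Y_{ik}$, whose means are $e^{-\Sigma_{0,kk}/2}$ and $e^{-\Sigma_{1,kk}/2}$. On $\mathcal G$ these averages differ by at most $2\epsilon_1$. So, with probability at least $1-C/d$,
$$\max_k|\Delta_{kk}|\le C(\lambda+\epsilon_1)\le C/\bar M.\tag{A.3}$$

Now let $\delta$ be the maximum of $|u^\top\Delta u'|$ over columns $u,u'$ of $I,\Theta_0,\Theta_1$. Then $\|D\|_{\infty,\infty}\le\delta$ and $\|\Delta\|_{\infty,\infty}\le\delta$. By polarization, some $v=u\pm u'$ satisfies
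$$|v^\top\Delta v|\ge2\delta,\qquad\|\Delta v\|_\infty\le2\delta,\qquad\|v\|_2\le2\kappa,\qquad\|v\|_1\le2\kappa\bar M.$$
Let $\alpha=\kappa^{-3/2}/4$, and let $t\ge\sqrt\kappa$ be a constant chosen below. Define $a^{(i)}_k=\exp(\Sigma_{i,kk}/2t^2)\in[1,2]$, $\tilde v=a^{(0)}\circ v$, and
$$f_w(x)=\alpha t\sum_kw_k\sin(x_k/t),\qquad F_w=\cos f_w.$$

**Population means.** Fix $\Theta_0,\Theta_1$ satisfying (A.3). Let $\xi\sim\gamma(\Sigma_\tau)$, where $\Sigma_\tau=\Sigma_0+\tau\Delta$ and $\tau\in[0,1]$. We use the Gaussian Poincaré inequality $\operatorname{Var}g(\xi)\le\kappa\,\mathbb E\|\nabla g(\xi)\|_2^2$. Constants in this step do not depend on $t$.

The variable $f_{\tilde v}(\xi)$ has mean zero and variance at most one, so $\mathbb EF_{\tilde v}(\xi)\ge1/2$. With $\omega_k=\tilde v_k\cos(\xi_k/t)$,
$$\langle\nabla^2F_{\tilde v}(\xi),\Delta\rangle=-\alpha^2F_{\tilde v}(\xi)\,\omega^\top\Delta\omega+\frac\alpha t\sin f_{\tilde v}(\xi)\sum_k\tilde v_k\Delta_{kk}\sin(\xi_k/t).$$
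The last sum has mean zero and variance at most $C\delta^2/t^2$.

Write $\omega=v+e+\zeta$, where $\mathbb E\zeta=0$ and $e_k=v_k(\exp(-\tau\Delta_{kk}/2t^2)-1)$. By (A.3), $\|e\|_1\le C/t^2$. Therefore
$$|(v+e)^\top\Delta(v+e)-v^\top\Delta v|\le C\delta/t^2,\qquad\|\Delta(v+e)\|_\infty\le C\delta.$$
The Poincaré inequality gives $\mathbb E(b^\top\zeta)^2\le C\|b\|_\infty^2/t^2$ for every fixed $b$. This bounds the term linear in $\zeta$, and it also gives
$$\operatorname{Var}(\zeta^\top\Delta\zeta)\le Ct^{-2}\sum_k\tilde v_k^2\,\mathbb E(\Delta\zeta)_k^2\le C\delta^2/t^4.$$
Moreover,
$$0\le\operatorname{Cov}\big(\cos(\xi_k/t),\cos(\xi_l/t)\big)\le\cosh(\Sigma_{\tau,kl}/t^2)-1\le\Sigma_{\tau,kl}^2/t^4 .$$
The matrix $\Sigma_\tau\circ\Sigma_\tau$ has row sums at most $\kappa^2$, so $|\mathbb E\zeta^\top\Delta\zeta|\le C\delta/t^4$. Altogether, $\mathbb E|\omega^\top\Delta\omega-v^\top\Delta v|\le C\delta/t$.

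Since $\frac d{d\tau}\mathbb EF_{\tilde v}(\xi)=\frac12\mathbb E\langle\nabla^2F_{\tilde v}(\xi),\Delta\rangle$, we can fix $t=t(\kappa)$ so large that
$$\Big|\int F_{\tilde v}\,d\gamma(\Sigma_1)-\int F_{\tilde v}\,d\gamma(\Sigma_0)\Big|\ge\alpha^2\delta/4.\tag{A.4}$$

**Sample means.** Let $\mathcal L_i$ consist of the at most $8d^2$ vectors $a^{(i)}\circ(u\pm u')$, where $u,u'$ are columns of $I$ or $\Theta_i$. Condition on $\Theta_0$. For $w\in\mathcal L_0$ and an integer $b\ge1$, consider
$$\sup_{\|g\|_1\le b}\Big|\frac1n\sum_iF_{w+g}(X_i)-\int F_{w+g}\,d\gamma(\Sigma_0)\Big|,$$
where $X_i$ is row $i$ of $X$. Symmetrization, the contraction inequality and $\ell_1$–$\ell_\infty$ duality bound its mean by $Cb\lambda$. By McDiarmid's inequality, it exceeds its mean by $4b\lambda$ with probability at most $d^{-8b^2}$. Thus, with probability at least $1-1/d$, the deviation is at most $C\lambda(1+\|g\|_1)$ for all $w\in\mathcal L_0$ and all $g$. The same holds for $Y$ and $\mathcal L_1$.

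Columns of $D$ have $\ell_1$ norm at most $2s\delta$, and $\|a^{(0)}-a^{(1)}\|_\infty\le C\delta$. Hence $\tilde v$ lies within $\ell_1$ distance $C\min(s\delta,\bar M)$ of each list. On $\mathcal G$, the two sample means of $F_{\tilde v}$ differ by at most $2\alpha t\|\tilde v\|_1\epsilon_1$. Combining these facts with (A.4) gives
$$\delta\le C\big(\lambda+\bar M\epsilon_1+\lambda\min(s\delta,\bar M)\big).$$
This always implies $\delta\le C\bar M(\lambda+\epsilon_1)$. Under (4.1), $Cs\lambda\le1/2$, so it implies $\delta\le C(\lambda+\bar M\epsilon_1)$. Together with Section A.2, we obtain $v_*\le C/d$ in both cases of the theorem. ∎

## B Proof of Theorem 4.6

It suffices to prove each of the two terms separately. If $n_2<2\log d$, then $\bar M\sqrt s\,\epsilon\le2s\lambda$ and $\bar M\epsilon\le2\lambda$. For the corruption terms we may therefore assume $n_2\ge2\log d$. The next lemma is proved in Appendix C.

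**Lemma B.1.** (i) Suppose $\Sigma_0,\Sigma_1\succeq I/2$ and $\Sigma_1-\Sigma_0=A+A^\top$. Then $\gamma(\Sigma_0)$ and $\gamma(\Sigma_1)$ have a coupling in which each coordinate disagrees with probability at most $2\|A\|_{2,\infty}$.

(ii) Suppose $n_2\ge2\log d$, and two laws have a coupling in which each coordinate disagrees with probability at most $\epsilon/8$. Then, for a suitable adversary, every test between them errs with probability at least $1/4$ under one of them.

Let $q$ be the largest power of two not exceeding $\min(M^2,s/8)$. Put $m=\lfloor s/(4q)\rfloor$ and $u=q^{-1/2}(1,\dots,1)^\top\in\mathbb R^q$. Then $q\ge\max(2,\bar M^2/16)$ and $qm\ge s/8$, so
$$q\sqrt m\ge\bar M\sqrt s/12.\tag{B.1}$$

### B.1 The corruption term in (a)

We construct a sparse precision matrix $\Omega$ and a sparse $B$ with $\|B\|_2\ge1$ but $\|\Omega^{-1}B\|_{2,\infty}\le C/q$. One block of $B$ is a normalized incidence matrix. Its nonconstant part is cancelled in $\Omega^{-1}B$ by a second block, whose effect passes through a chain of sparse orthogonal maps inside $\Omega$.

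**The incidence matrix.** Let $\chi(a)=(-1)^{\operatorname{Tr}a}$ be the canonical additive character of $\mathbb F_q$. Define symmetric matrices indexed by $\mathbb F_q^2$:
$$P_{(x,y),(x',y')}=q^{-1}1\{y+y'=xx'\},\qquad H_{(x,y),(x',\eta)}=q^{-1/2}1\{x=x'\}\chi(y\eta).$$
The matrix $P$ is doubly stochastic, and $H$ is orthogonal. Summing over $y$ shows that $HPH$ is block diagonal in $\eta$, with blocks $(q^{-1}\chi(\eta xx'))_{x,x'}$.

Let $O$ be block diagonal, with block $I$ for $\eta=0$ and blocks $(q^{-1/2}\chi(\eta xx'))_{x,x'}$ for $\eta\ne0$. Both $O$ and $R=HOH$ are symmetric and orthogonal, and
$$P=q^{-1/2}R+N,\qquad N=H\widehat NH,$$
where $\widehat N$ equals $J_q/q-q^{-1/2}I$ on the block $\eta=0$ and vanishes elsewhere. Each row of $H\widehat N$ is $q^{-1/2}$ times a row of $\widehat N$. Thus
$$O\widehat N=\widehat N,\qquad\|\widehat NH\|_{2,\infty}\le2/\sqrt q,\qquad\|N\|_{2,\infty}\le2/q.\tag{B.2}$$

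**The chain.** Take a layer $0$ of size $q^2$ and layers $1,\dots,4$ of size $q^3$. Let $\Omega$ be symmetric and block tridiagonal, with identity diagonal blocks and $(l,l-1)$ block $U_l/8$, where
$$U_1=I\otimes u,\qquad U_2=H\otimes I_q,\qquad U_3=O\otimes I_q,\qquad U_4=H\otimes I_q.$$
Then $\|\Omega-I\|_2\le1/4$ and $\|\Omega\|_1\le1+\sqrt q/4$.

Put $E_0=I$ and $E_l=U_lE_{l-1}$, so that also $U_l^\top E_l=E_{l-1}$. Explicitly, $E_l=R_l\otimes u$, where $(R_1,\dots,R_4)=(I,H,OH,R)$. Let $\Omega'$ be the $5\times5$ tridiagonal matrix with diagonal entries $1$ and neighboring entries $1/8$. For any $q^2\times q^2$ matrices $Q_l$, the matrix $\Omega$ maps the block column $(E_lQ_l)_l$ to $(E_l\sum_{l'}\Omega'_{ll'}Q_{l'})_l$.

Let $\sigma=\Omega'^{-1}$. Since $\sigma_{04}=8^{-4}/\det\Omega'>0$, the ratio $\beta=\sigma_{00}/\sigma_{04}$ is a positive numerical constant. Define the block column $B$ by
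$$B_0=P,\qquad B_1=B_2=B_3=0,\qquad B_4=-\beta q^{-1/2}I\otimes u=-\beta q^{-1/2}E_4R.$$
Its absolute row and column sums are at most $1+\beta$, so $1\le\|B\|_2\le1+\beta$. The blocks of $K=\Omega^{-1}B$ are
$$K_l=\sigma_{l0}E_lN+(\sigma_{l0}-\beta\sigma_{l4})\,q^{-1/2}E_lR.$$
For $l=0$, the second term vanishes. For $l\ge1$, the rows of $E_lR$ have norm $q^{-1/2}$, and $R_lN$ equals $N$ or $\widehat NH$. By (B.2), $\|K\|_{2,\infty}\le C/q$.

**The two models.** Replace $\Omega,B,K$ by $\Omega\otimes I_m$, $B\otimes J_m/m$ and $K\otimes J_m/m$. This preserves $K=\Omega^{-1}B$, the spectral norms, and the absolute row and column sums. Now $\|K\|_{2,\infty}\le C/(q\sqrt m)$. For $0<\delta\le1/(4+4\beta)$, define
$$\Theta_0=\begin{pmatrix}\Omega&0\\0&I\end{pmatrix},\qquad\Theta_1=\begin{pmatrix}\Omega&\delta B\\\delta B^\top&I\end{pmatrix}.$$
Their dimension is $(2q^2+4q^3)m\le s^3$, and we pad them with an identity block. Each row has at most $1+2qm\le s$ nonzero entries. Their eigenvalues lie in $[1/2,3/2]$, and $\|\Theta_i\|_1\le5/4+M/4\le M$. Hence both belong to $\mathcal U$, while $\|\Theta_1-\Theta_0\|_2\ge\delta$.

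With $S=(I-\delta^2B^\top K)^{-1}$, block inversion gives $\Theta_1^{-1}-\Theta_0^{-1}=A+A^\top$, where
$$A=\begin{pmatrix}\frac12\delta^2KSK^\top&-\delta KS\\0&\frac12\delta^2B^\top KS\end{pmatrix}.$$
We have $\|S\|_2\le2$, $\|K\|_2\le C$ and $\|B^\top K\|_{2,\infty}\le\|B\|_1\|K\|_{2,\infty}$. Therefore $\|A\|_{2,\infty}\le C\delta/(q\sqrt m)$. By (B.1), Lemma B.1 applies with $\delta=c\bar M\sqrt s\,\epsilon$. Under one of the two models, any estimator has error at least $\delta/2$ with probability at least $1/4$.

### B.2 The corruption term in (b)

Let $\delta=c\sqrt q\,\epsilon$, $w_0=(1/8,1/8)^\top$ and $w_1=(1/8,1/8+\delta)^\top$. Since $q\epsilon\le1$, we have $\delta\le c/\sqrt q$. For small $c$, the padded matrices
$$\Theta_i=\begin{pmatrix}I_2+w_iw_i^\top-w_0w_0^\top&w_iu^\top\\uw_i^\top&I_q\end{pmatrix}$$
belong to $\mathcal U$. Their nonzero off-diagonal entries are at least $\delta/8$, and only $\Theta_1$ has the edge $\{1,2\}$.

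Under both models, the first two coordinates $(\xi_1,\xi_2)$ have precision matrix $I_2-w_0w_0^\top$. Given them, the next $q$ coordinates are independent with unit variance, and their means differ between the models by $\delta|\xi_2|/\sqrt q$. Coordinatewise maximal coupling gives disagreement probabilities at most $C\delta/\sqrt q\le\epsilon/8$. Lemma B.1(ii) applies.

### B.3 The sampling terms

For (b), use the $\binom d2$ matrices with unit diagonal and a single edge of weight $c\lambda$. Each sample law has Kullback–Leibler divergence at most $Cc^2\log d$ from the standard Gaussian sample. For small $c$, Fano's inequality gives error probability at least $1/2$.

For (a), we follow Cai et al. (2016). Let $k=\lfloor(s-1)/2\rfloor$, $g=\lfloor d/(2k)\rfloor$, $p=kg$ and $a=\lambda/\sqrt{40}$. Split $\{1,\dots,p\}$ into $k$ blocks of size $g$. Draw $(T_1,\dots,T_p)$ uniformly among the tuples of sets in which each $T_j$ has one element in every block and no element is used more than $2k$ times. Let $B$ have rows $a\omega_j1_{T_j}^\top$, where the $\omega_j$ are independent fair bits. The padded matrix $\Theta=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}$ belongs to $\mathcal U$, because $\|\Theta-I\|_1\le2ka\le1/6$.

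Fix $j$, and condition on the other sets and bits. Then $T_j$ picks independently and uniformly among at least $g/2$ elements of each block. When $\omega_j=0$, coordinate $j$ is isolated, and the covariance $\Sigma$ of the second group of coordinates satisfies $\|\Sigma\|_1\le2$.

Let $T,T'$ be independent copies of $T_j$. Put $x=a^21_T^\top\Sigma1_{T'}$, $y=a^21_T^\top\Sigma1_T$ and $y'=a^21_{T'}^\top\Sigma1_{T'}$. Gaussian integration shows that the chi-square divergence of the mixture with $\omega_j=1$ from the law with $\omega_j=0$ satisfies
$$1+\chi^2=\mathbb E\Big[\frac{(1-y)(1-y')}{1-y-y'-2x}\Big]^{n/2}\le\mathbb E\exp\{n(2|x|+yy')\}.$$
Here we used that the denominator is at least $1-8ka^2\ge1/2$.

We have $nyy'\le ns^2a^4\le1/1600$. The numbers $z_l=|(\Sigma1_{T'})_l|$ lie in $[0,2]$ and sum to at most $2k$. By convexity, $e^{2na^2z_l}-1\le z_ld^{1/10}/2$. Averaging over each block gives
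$$\mathbb Ee^{2n|x|}\le\exp(2kd^{1/10}/g)\le\exp(2d^{-7/30})\le e^{0.3}.$$
Thus $\chi^2\le1$, and every guess of $\omega_j$ is wrong with probability at least $1/4$.

Given an estimator with off-diagonal block $\widehat B$, guess $\omega_j$ by comparing $(\widehat B\mathbf 1)_j$ with $ak/2$. With probability at least $1/7$, at least $p/8$ guesses are wrong. In that case
$$\|\widehat\Theta-\Theta\|_2\ge\|(\widehat B-B)\mathbf 1\|_2/\sqrt p\ge ak/6\ge cs\lambda.\qquad∎$$

## C Proofs of the Lemmas

For laws $\mu,\nu$ on $\mathbb R^k$, let $\mathsf d(\mu,\nu)=\sup_F|\int F\,d\mu-\int F\,d\nu|$. The supremum is over functions $F$ for which some $w\ge0$ with $\|w\|_2\le1$ satisfies
$$|F(x)-F(y)|\le\sum_jw_j\min(|x_j-y_j|,1)\quad\text{for all }x,y.$$
This distance obeys the triangle inequality, is jointly convex, and does not increase when both laws are convolved with the same law. The functions $F$ are 1-Lipschitz, so $\mathsf d$ is at most the quadratic Wasserstein distance $W_2$.

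### C.1 An auxiliary inequality for two Gaussians

**Lemma C.1.** If $S_0,S_1$ have eigenvalues in $[1/K,K]$, then $\|S_1-S_0\|_F\le C_K\,\mathsf d(\gamma(S_0),\gamma(S_1))$, where $C_K$ depends only on $K$.

*Proof.* Let $\Delta=S_1-S_0\ne0$, with rows $\Delta_j$. Put $w_j=\|\Delta_j\|_2/\|\Delta\|_F$ and $\phi=\pi^{-1}\arctan$. For $\tau>0$, define the cost $\rho(x,y)=\sum_j\rho_j(x_j,y_j)$, where
$$\rho_j(a,b)=w_j\sqrt{(\phi(a)-\phi(b))^2+\tau^2}+\tau(a-b)^2/2.$$
This cost is smooth, has bounded second derivatives, and satisfies $\partial_a\partial_b\rho_j\le-\tau$.

Let $(\xi,\xi')$ be a $\rho$-optimal coupling of $\gamma(S_0)$ and $\gamma(S_1)$, and put $a_j=\mathbb E|\phi(\xi_j)-\phi(\xi'_j)|$. By Kantorovich–Rubinstein duality, some coupling gives $\sum_jw_j\min(|x_j-y_j|,1)$ expectation at most $\mathsf d(\gamma(S_0),\gamma(S_1))$. Comparing with that coupling,
$$\sum_jw_ja_j\le\mathsf d(\gamma(S_0),\gamma(S_1))+\tau(\sqrt k+2Kk).\tag{C.1}$$
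We claim that $(\xi,\xi')$ also satisfies
$$\mathbb E\|\xi'-\xi\|_2^2\le2K\,\mathrm{KL}(\gamma(S_1)\,\|\,\gamma(S_0))\le C_K\|\Delta\|_F^2.\tag{C.2}$$

By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a function $\psi(x)=\inf_y\{\rho(x,y)-\varphi(y)\}$ such that $(\xi,\xi')$ lies almost surely in the set $\Gamma$ where this infimum is finite and attained. For large $\Lambda$, the function $\Lambda\|x\|_2^2/2-\psi(x)$ is convex. It is finite almost everywhere, hence everywhere. For $(x,y)\in\Gamma$, it has $\Lambda x-\nabla_x\rho(x,y)$ as a subgradient at $x$.

Alexandrov's theorem (Villani, 2009, Theorem 14.25) states that, at almost every point, a convex function has a second-order expansion and its subdifferential has the corresponding first-order expansion. The map $y\mapsto\nabla_x\rho(x,y)$ is a bijection whose inverse is jointly smooth in $x$ and its argument. Thus almost every $x$ has a unique partner $\Psi(x)$ in $\Gamma$, and uniformly over $(z,y)\in\Gamma$,
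$$y=\Psi(x)+J(z-x)+o(\|z-x\|_2),\qquad J=(-\nabla^2_{xy}\rho)^{-1}(\nabla^2_{xx}\rho-\nabla^2\psi).$$
We draw three consequences.

First, the left factor of $J$ is positive diagonal. The right factor is positive semidefinite, because $z\mapsto\rho(z,\Psi(x))-\psi(z)$ is minimized at $x$. So $J$ has real nonnegative eigenvalues, and $\log\det J\le\operatorname{tr}J-k$.

Second, let $p_i$ be the density of $\gamma(S_i)$. The partners of a ball of radius $r$ about $x$ lie within $o(r)$ of its image under $z\mapsto\Psi(x)+J(z-x)$. Comparing probabilities as $r\to0$ gives $p_0(x)\le p_1(\Psi(x))\det J$.

Third, any $(x,y),(x',y')\in\Gamma$ satisfy $\rho(x,y)+\rho(x',y')\le\rho(x',y)+\rho(x,y')$. If $x'$ is obtained from $x$ by increasing coordinate $j$, then $\partial_a\partial_b\rho_j<0$ forces $y'_j\ge y_j$. So $\Psi_j$ is nondecreasing in $x_j$, and its pointwise derivative is bounded by its distributional derivative. One-dimensional Gaussian integration by parts gives $\mathbb EJ_{jj}\le\mathbb E[\xi'_j(S_0^{-1}\xi)_j]$.

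Combining these facts with $k=\mathbb E\xi^\top S_0^{-1}\xi$,
$$\mathbb E\log\frac{p_1(\xi')}{p_0(\xi')}\ge\mathbb E\Big[\log\frac{p_0(\xi)}{p_0(\xi')}-\operatorname{tr}J+k\Big]\ge\frac12\mathbb E(\xi'-\xi)^\top S_0^{-1}(\xi'-\xi).$$
This proves (C.2).

To finish, put $b_j^2=\mathbb E(\xi'_j-\xi_j)^2$. By the mean value theorem, $|a-b|\le\pi(1+a^2+b^2)|\phi(a)-\phi(b)|$. Apply this to one factor $|\xi_j'-\xi_j|^{1/2}$, and use Hölder's inequality with exponents $2,4,4$. For every unit vector $v$, we get
$$\mathbb E|\xi'_j-\xi_j|\,|v^\top(\xi'+\xi)|\le C_K\sqrt{a_jb_j}.$$
Since $\|\Delta\|_F^2=\mathbb E(\xi'-\xi)^\top\Delta(\xi'+\xi)$,
$$\|\Delta\|_F\le C_K\sum_jw_j\sqrt{a_jb_j}\le C_K\Big(\sum_jw_ja_j\Big)^{1/2}\Big(\sum_jb_j^2\Big)^{1/4}.$$
By (C.2), $\|\Delta\|_F\le C_K\sum_jw_ja_j$. Apply (C.1) and let $\tau\to0$. ∎

### C.2 Proof of Lemma A.1

We may assume $r\le\kappa$, since $\|\Delta\|_2\le\kappa$ always. Let $k=|T|$, and restrict $X,Y,\Delta$ to the coordinates in $T$. Write $S_i=(\Sigma_i)_{TT}$. All expectations and information quantities below are taken under $\mathbb P(\cdot\mid\mathcal E)$.

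**Step 1: auxiliary observations.** Given all existing variables, draw independent vectors $G_l\sim\gamma(S_0)$ and $G_l'\sim\gamma(S_1)$ for $l\ge1$. Let $\mathcal A_m$ be generated by the first $m$ pairs. The martingale $\mathbb E[(S_0/\kappa,\Delta/r)\mid\mathcal A_m]$ has squared Frobenius norm at most $2k$. Its increments are orthogonal, so for some $0\le m\le\sqrt n$ the next increment has second moment at most $2k/\sqrt n$.

Fix this $m$. Put $\mathcal A=\mathcal A_m$, $\bar S=\mathbb E[S_0\mid\mathcal A]$, $\bar\Delta=\mathbb E[\Delta\mid\mathcal A]$, and
$$\eta_0=\mathbb E\big[\|\mathbb E[S_0\mid\mathcal A_{m+1}]-\bar S\|_F\mid\mathcal A\big],\qquad\eta_1=\mathbb E\big[\|\mathbb E[\Delta\mid\mathcal A_{m+1}]-\bar\Delta\|_F\mid\mathcal A\big].$$
Then
$$\mathbb E\eta_0\le\kappa\sqrt{2k}\,n^{-1/4},\qquad\mathbb E\eta_1\le r\sqrt{2k}\,n^{-1/4}.\tag{C.3}$$
Define the Gaussian mixtures $\nu_i=\mathbb E[\gamma(S_i)\mid\mathcal A]$.

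**Step 2: the mixtures are close.** Conditioning on $\mathcal E$ has relative entropy $h$. By the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid S_0,\mathcal A)\,\|\,\gamma(S_0)^{\otimes n}\big)\le h+I(X;\mathcal A\mid S_0).$$
Using $\gamma(S_0)^{\otimes2m}$ as a reference law for the auxiliary vectors,
$$I(X;\mathcal A\mid S_0)\le m\,\mathbb E\,\mathrm{KL}(\gamma(S_1)\,\|\,\gamma(S_0))\le Cmkr^2.$$

Talagrand's inequality states that $W_2^2(\mu,\gamma(S))\le2\|S\|_2\,\mathrm{KL}(\mu\,\|\,\gamma(S))$. Apply it to the whole sample, select a uniformly random row $\iota$, and average over $S_0$. This gives
$$\mathbb E\,\mathsf d\big(\operatorname{Law}(X_\iota\mid\mathcal A),\nu_0\big)\le C\sqrt{(h+mkr^2)/n}.$$
The same bound holds for $Y_\iota$ and $\nu_1$. Since $\mathcal E\subset\mathcal G$, the conditional laws of $X_\iota$ and $Y_\iota$ are within $\epsilon_1\sqrt k$ in $\mathsf d$. Hence
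$$\mathbb E\,\mathsf d(\nu_0,\nu_1)\le C(\epsilon_1+rn^{-1/4})\sqrt k+C\sqrt{h/n}.\tag{C.4}$$

**Step 3: two comparisons.** Condition on $\mathcal A$. For any fixed $B$ with $B\succeq I$ and $B+\bar\Delta\succeq I$, we claim that
$$\mathsf d\big(\nu_0*\gamma(B+\bar\Delta),\ \nu_1*\gamma(B)\big)\le\eta_1/2.\tag{C.5}$$
For any fixed $B\succeq I$, we also claim that
$$\mathsf d\big(\nu_0*\gamma(B),\ \gamma(\bar S+B)\big)\le\eta_0/2.\tag{C.6}$$

Let $F$ be 1-Lipschitz, and put $\tilde F(x)=\mathbb EF(x+g)$ with $g\sim\gamma(I)$. Then $\nabla^2\tilde F(x)=\mathbb E[\nabla F(x+g)g^\top]$. Bessel's inequality gives $\|\nabla^2\tilde F(x)\|_F\le1$ for every $x$.

For (C.5), set
$$U_t=\sqrt{1-t}\,G_{m+1}+\sqrt t\,G'_{m+1}+g_t,\qquad g_t\sim\gamma(B+(1-t)\bar\Delta-I),$$
with $g_t$ independent of the other variables. Given $S_0,S_1$, the covariance of $U_t$ has derivative $\Delta-\bar\Delta$. Therefore
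$$\frac d{dt}\mathbb E\tilde F(U_t)=\frac12\mathbb E\langle\nabla^2\tilde F(U_t),\Delta-\bar\Delta\rangle=\frac12\mathbb E\big\langle\nabla^2\tilde F(U_t),\mathbb E[\Delta\mid\mathcal A_{m+1}]-\bar\Delta\big\rangle.$$
This is at most $\eta_1/2$ in absolute value, and integration over $[0,1]$ proves (C.5). For (C.6), repeat the argument with $U_t=\sqrt{1-t}\,G_{m+1}+g_t$ and $g_t\sim\gamma(t\bar S+B-I)$.

**Step 4: amplification.** Replacing the mixtures directly by Gaussians would cost $\eta_0$, which is too large. We first amplify the covariance difference, so that this cost is multiplied by $r$.

Let $L=\lfloor\kappa/r\rfloor\ge\kappa/(2r)$, and put $B_l=(\kappa+1)I+l\bar\Delta$ for $0\le l\le L$. Then $I\preceq B_l\preceq(2\kappa+1)I$. By (C.5) and contraction under convolution,
$$\mathsf d\big(\nu_0*\gamma(B_{l+1}),\ \nu_0*\gamma(B_l)\big)\le\eta_1/2+\mathsf d(\nu_0,\nu_1).$$
Sum over $l<L$, and use (C.6) at the two endpoints. Lemma C.1 with $K=3\kappa+1$ gives
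$$L\|\bar\Delta\|_F\le C\,\mathsf d\big(\gamma(\bar S+B_L),\gamma(\bar S+B_0)\big)\le C\big(\eta_0+L\eta_1+L\,\mathsf d(\nu_0,\nu_1)\big).$$
Divide by $L$, take expectations, and apply (C.3), (C.4) and Jensen's inequality. ∎

### C.3 Proof of Lemma A.2

Start with $T=\{1,\dots,d\}$. As long as some row $j\in T$ of $H_{TT}$ has norm at most $2a$, make it row $j$ of $A$, with its diagonal entry halved, and delete $j$ from $T$. When this stops, set the remaining rows of $A$ to zero and let $H'=H_{TT}$. Every remaining row of $H'$ has norm above $2a$, so $a\sqrt{|T|}\le\|H'\|_F/2$. The hypothesis then gives $\|H'\|_F\le2b$. ∎

### C.4 Proof of Lemma B.1

For (i), let $S_t=(1-t)\Sigma_0+t\Sigma_1-I/4\succeq I/4$. Solve $\dot U_t=AS_t^{-1}U_t$ with $U_0\sim\gamma(S_0)$. The covariance of $U_t$ and the matrix $S_t$ solve the same linear differential equation, so $U_t\sim\gamma(S_t)$. Consequently,
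$$\mathbb E|U_{1,j}-U_{0,j}|\le\int_0^1(AS_t^{-1}A^\top)_{jj}^{1/2}\,dt\le2\|A\|_{2,\infty}.$$
Given $U_0,U_1$, couple $N(U_{0,j},1/4)$ and $N(U_{1,j},1/4)$ maximally, independently over $j$. The resulting vectors have the required laws. Coordinate $j$ disagrees with conditional probability at most $|U_{1,j}-U_{0,j}|$.

For (ii), apply the coupling independently to the $n$ rows. A given column has more than $n_2$ disagreements with probability at most $(e/8)^{n_2}\le d^{-2}$. Under the first law, let the adversary replace the sample by its coupled copy whenever the budget permits. Under the second, let it change nothing. The observed laws are then within $1/d$ in total variation, so one of the two error probabilities is at least $(1-1/d)/2\ge1/4$. ∎
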